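# A RESOLVENT BOUND FOR RESTARTED GMRES APPLIED TO NONSYMMETRIC POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Discretizing a nonselfadjoint differential equation produces a large sparse nonsymmetric linear system $Ax=b$. The Generalized Conjugate Residual (GCR) method [4] and the Generalized Minimum Residual (GMRES) method [13] are standard tools for such systems. Their storage grows at every step, so in practice they are restarted after $k$ steps.

Yun [19] studied the breakdown and the parallel implementation of these methods and proposed a variant, GMORTH($k$). His experiments with a convection–diffusion problem on an $N\times N$ grid raise two questions. The first is why the restarted methods are so fast. GMRES(10) took 158, 207 and 261 steps for $N=48$, 64 and 100, whereas the known bounds grow at least like $N^2$. The second is how large $k$ has to be for a given problem.

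Throughout this paper arithmetic is exact, $(x,y)=y^*x$, and $\|\cdot\|$ is the Euclidean norm. Let $K_k(A,r)=\langle r,Ar,\ldots,A^{k-1}r\rangle$ and $\kappa=\|A\|\|A^{-1}\|$. Let $M=(A+A^*)/2$, and let $\nu(A)$ be the smallest eigenvalue of $M$. As in [19], $A$ is called *positive definite* if $\nu(A)>0$. For such a matrix, GCR($k$), GMRES($k$) and GMORTH($k$) produce the same iterates. We put

$$\nu=\nu(A^{-1})=\min_{x\ne0}\frac{(Mx,x)}{\|Ax\|^2},\qquad \psi=\min_{\omega\in\mathbb R}\|(A-i\omega I)^{-1}\|^{-1}.$$

The number $\psi$ is the distance to instability [15]. For positive definite $A$ one has $\psi\ge\nu(A)$ and $\nu\psi\le1/\kappa$.

The classical bound for the residual $r$ after a total of $m$ steps is

$$\|r\|\le\bigl(1-\nu(A^{-1})\,\nu(A)\bigr)^{m/2}\|r_0\|.\tag{1.1}$$

It is due to Starke [14] and to Eiermann and Ernst [3], and it sharpens the bound of [4]. See [1, 12] for further field of values estimates. The work closest to ours is that of Embree [6], who uses a Lyapunov equation to change the inner product in the analysis of unrestarted GMRES. This costs a constant factor, which would be paid again at every restart.

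All of these results estimate a single cycle. Example 6.2 shows that, for fixed $k$, multiplying worst-case reduction factors of single cycles cannot give fewer than order $N^2$ steps for Yun's problem. The interaction of successive cycles has been studied in [5, 16, 20], but we know of no a priori rate obtained from it. For unrestarted GMRES, the slow initial phase on convection–diffusion problems has been related to transport across the grid [7, 11].

The goal of this paper is to show that, up to absolute constants, $\nu(A)$ in (1.1) can be replaced by $\psi$, however the method is restarted. For a real system with $A$ positive definite and for every sequence of restart lengths, we prove

$$\|r\|\le1.05\,\exp(-m\,\nu\psi/53)\,\|r_0\|.\tag{1.2}$$

Without restarts, a rate of this order follows by comparison with Richardson's iteration. That comparison is lost at the first restart. Since $\psi$ can be of order $\sqrt{\nu(A)}$ when $\|A\|=1$, the gain over (1.1) can be quadratic. There are three consequences for real systems.

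- Suppose that a stationary iteration never increases the residual and always halves it in $q$ steps. Then restarted GMRES with the same preconditioner needs $O(q)$ steps per digit.
- For nonsingular M-matrices that are diagonally dominant by rows and columns, restarted GMRES needs $O(\kappa)$ steps per digit.
- For Yun's problem with a fixed cell Péclet number in $(0,1]$, it needs $O(N)$ steps per digit. At a fixed tolerance, unrestarted GMRES needs the same order in the worst case.

This paper is organized as follows. In Section 2, we describe one cycle by estimates that do not depend on its length. In Section 3, we prove (1.2) and the first two consequences. In Section 4, a rate of the same order is obtained for complex positive definite systems, with the prefactor $2\kappa$. In Section 5, we estimate the gain from longer cycles for real systems whose skew-symmetric part is controlled by $M$. Section 6 treats the test problem of [19].

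## 2. One cycle of the restarted algorithm

We allow the restart length to change from cycle to cycle in any way.

ALGORITHM 1: Restarted GMRES

1. Choose $x_0$ and set $r_0=b-Ax_0$

   **For** $j=1,2,\ldots$ **do:**
2. Choose an integer $k_j\ge1$
3. Find $x_j\in x_{j-1}+K_{k_j}(A,r_{j-1})$ which minimizes $\|b-Ax_j\|$
4. $r_j=b-Ax_j$

The total number of steps after $j$ cycles is $m_j=k_1+\cdots+k_j$. An iterate inside a cycle is the end of a shorter cycle, so bounds for arbitrary $k_j$ hold at every step. We will use the following *minimality property*: a cycle of length $k$ leaves a residual no larger than any succession of cycles with the same initial residual and total length at most $k$.

The first lemma controls a matrix by a rank one matrix, with a constant independent of the order. It rests on the trace identity for nilpotent operators that is familiar from the theory of Volterra operators [9]. The Frobenius norm is denoted by $\|\cdot\|_F$.

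LEMMA 2.1. *Suppose that $R=(G+G^*)/2$ is positive semidefinite and that $G-xy^*$ is nilpotent. Then $\operatorname{tr}G=(x,y)$ and $\|G\|_F\le3\|x\|\|y\|$.*

*Proof.* The traces of $G-xy^*$ and of its square vanish. Hence
$$\operatorname{tr}G=(x,y),\qquad \operatorname{tr}G^2=2(Gx,y)-(x,y)^2.$$
Put $\alpha=\|x\|\|y\|$. Since $R$ is semidefinite, $\|R\|_F\le\operatorname{tr}R\le\alpha$. Thus
$$\|G\|_F^2=2\|R\|_F^2-\operatorname{Re}\operatorname{tr}G^2\le3\alpha^2+2\alpha\|G\|_F,$$
which gives $\|G\|_F\le3\alpha$. ∎

From now on, $A$ is positive definite unless otherwise stated. Consider a cycle of length $k$ which takes the residual $r$ to $r'\ne0$. Put $U=AK_k(A,r)$ and $d=r-r'$. Then $d$ is the orthogonal projection of $r$ onto $U$, so
$$\|r\|^2=\|r'\|^2+\|d\|^2.$$
The vectors $r,Ar,\ldots,A^kr$ are linearly independent. Indeed, dividing a linear relation among them by its lowest power of $A$ would give $r\in U$. Hence $\dim U=k$, and $K_{k+1}(A,r)$ is the orthogonal sum of $U$ and $\langle r'\rangle$. This space contains $A^{-1}U$. There are therefore a unique linear map $G:U\to U$ and a unique vector $v\in U$ such that

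$$A^{-1}u=Gu+(u,v)\,r'\qquad(u\in U).\tag{2.1}$$

We put
$$a=\operatorname{tr}G,\qquad p(z)=\det(I-zG).$$
The eigenvalues of $G$ are the reciprocals of the harmonic Ritz values, and $p(z)=1-az+\cdots$ is the residual polynomial [10]. We will treat the cycle as a time step of length $a$ for the equation $\dot r=-Ar$.

LEMMA 2.2. *The following relations hold for all $u,w\in U$.*

(2.a) $\|G\|\le\|A^{-1}\|$ *and* $\|v\|\|r'\|\le\|A^{-1}\|$.

(2.b) $\nu\|u\|^2\le(MA^{-1}u,A^{-1}u)=\operatorname{Re}(Gu,u)\le(\operatorname{Re}a)\|u\|^2$, *and* $\operatorname{Re}a\ge k\nu$.

(2.c) $a=(d,v)$ *and* $\|G\|_F\le3\|d\|\|v\|$.

(2.d) $\|A^{-1}u\|\le3\|A^{-1}r\|\|u\|/\|r'\|$, *and hence* $\|v\|\le3\|A^{-1}r\|/\|r'\|^2$.

(2.e) *If $p(z)\ne0$, then*
$$(A-zI)A^{-1}(I-zG)^{-1}w=w-z\bigl((I-zG)^{-1}w,v\bigr)r'.$$
*For $w=d$, the right-hand side equals $r-r'/p(z)$.*

*Proof.* The two terms in (2.1) are orthogonal, which gives (2.a). Also $(Gu,u)=(A^{-1}u,u)$. Thus the $k$ eigenvalues of $(G+G^*)/2$ are at least $\nu$, and their sum is $\operatorname{Re}a$. This gives (2.b).

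For $u=A^ir$ with $2\le i\le k$, we have $Gu=A^{i-1}r$ and $(u,v)=0$. For $u=Ar$, we have $A^{-1}u=d+r'$, so $Gu=d$ and $(u,v)=1$. Hence $G-dv^*$ is nilpotent, and (2.c) follows from Lemma 2.1.

Let $\Pi$ be the orthogonal projector onto $K_{k+1}(A,r)$, and let $G_+$ be the restriction of $\Pi A^{-1}$ to this space. Its Hermitian part is positive definite. The map
$$G_+-(\Pi A^{-1}r)\,r'^*/\|r'\|^2$$
sends $r$ to $0$ and $A^ir$ to $A^{i-1}r$ for $1\le i\le k$, so it is nilpotent. By Lemma 2.1, $\|G_+\|\le3\|A^{-1}r\|/\|r'\|$. Since $G_+=A^{-1}$ on $U$, (2.d) follows.

The first identity in (2.e) is (2.1) applied to $u=(I-zG)^{-1}w$. The second follows from
$$p(z)\Bigl(1+z\bigl((I-zG)^{-1}d,v\bigr)\Bigr)=\det\bigl(I-z(G-dv^*)\bigr)=1.\qquad∎$$

Finally, let
$$X=\int_0^\infty e^{-tA^*}e^{-tA}\,dt.$$
This is the Hermitian positive definite solution of $A^*X+XA=I$. Equivalently,

$$XA^{-1}+A^{-*}X=A^{-*}A^{-1}.\tag{2.2}$$

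The last inequality of the next lemma is proved by the cutoff argument of Wei [18].

LEMMA 2.3. *We have $\|A^{-1}-X\|=\|X\|$ and $\|A^{-1}\|\le2\|X\|\le\pi/\psi$.*

*Proof.* By (2.2), $(A^{-1}-X)^*(A^{-1}-X)=X^2$. This gives the equality and the first inequality.

Let $\|x\|=1$ and $f(t)=\|e^{-tA}x\|^2$, so that $f(t)\le1$ for $t\ge0$. Let $\chi(t)$ equal $0$ for $t<0$, $\sin\psi t$ for $0\le t\le\pi/(2\psi)$, and $1$ afterwards. The function $y=\chi e^{-tA}x$ satisfies $y'+Ay=\chi'e^{-tA}x$. By Plancherel's theorem and the definition of $\psi$,
$$\psi^2\int_0^\infty\chi^2f\,dt\le\int_0^\infty\chi'^2f\,dt=\psi^2\int_0^\infty(1-\chi^2)f\,dt.$$
Hence $(Xx,x)=\int_0^\infty f\,dt\le2\int_0^\infty(1-\chi^2)\,dt=\pi/(2\psi)$. ∎

## 3. Restarted GMRES applied to real positive definite linear systems

In this section $A$, $b$ and $x_0$ are real, so $a$ is real. Define
$$V(r)=(Xr,r)+12\|X\|\|r\|^2.$$
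Then

$$12\|X\|\|r\|^2\le V(r)\le13\|X\|\|r\|^2.\tag{3.1}$$

Modifying a norm slightly so that it decreases faster is the method of hypocoercivity [17]. The difficulty here is that GMRES chooses its polynomial without regard to $V$. The next theorem shows that it decreases $V$ nevertheless.

THEOREM 3.1. *Let the system be real and $A$ positive definite. Every cycle with $r'\ne0$, whatever its length, satisfies*
$$V(r')+a\|r'\|^2\le V(r).$$
*In particular,*

$$V(r')\le\frac{V(r)}{1+a\psi/21}.\tag{3.2}$$

*Proof.* Let $u,w\in U$. By (2.2),
$$(XA^{-1}u,w)+(Xu,A^{-1}w)=(A^{-1}u,A^{-1}w).$$
Substituting (2.1), we obtain

$$(u,v)(Xr',w)+(w,v)(Xr',u)-(u,v)(w,v)\|r'\|^2=(Gu,Yw)+(Yu,Gw),\tag{3.3}$$

where $Y$ is the orthogonal compression to $U$ of
$$\tfrac12A^{-1}-X=\tfrac12(A^{-1}-X)-\tfrac12X.$$
By Lemma 2.3, $\|Y\|\le\|X\|$.

Notice that $v\ne0$, since $(d,v)=a>0$. Choose
$$u=v/\|v\|^2,\qquad w=2d-au.$$
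Then $(u,v)=1$, $(w,v)=a$, and $\|w\|^2=4\|d\|^2-3a^2/\|v\|^2\le4\|d\|^2$. The left-hand side of (3.3) becomes $2(Xr',d)-a\|r'\|^2$. By (2.c), the modulus of the right-hand side is at most
$$2\|X\|\cdot3\|d\|\|v\|\cdot\frac1{\|v\|}\cdot2\|d\|=12\|X\|\|d\|^2.$$
Therefore
$$(Xr,r)\ge(Xr',r')+2(Xr',d)\ge(Xr',r')+a\|r'\|^2-12\|X\|\|d\|^2.$$
Since $\|d\|^2=\|r\|^2-\|r'\|^2$, this is the first assertion. The second follows from (3.1), because $13\|X\|\le13\pi/(2\psi)<21/\psi$. ∎

THEOREM 3.2. *Let the system be real and $A$ positive definite. For every choice of restart lengths,*
$$\|r_j\|\le1.05\,\exp(-m_j\nu\psi/53)\,\|r_0\|.$$

*Proof.* Put $\mu=\nu\psi/21\le1/21$. We show that a cycle of length $k$ satisfies $V(r')\le e^{-0.8k\mu}V(r)$.

By (3.2) and (2.b), $V(r')\le V(r)/(1+k\mu)$, and this also holds when $r'=0$. If $k\mu\le1/2$, then $\log(1+k\mu)\ge0.8k\mu$, which proves the claim.

If $k\mu>1/2$, let $r''$ be the result of $k$ cycles of length one started from $r$. By the minimality property and (3.1),
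$$V(r')\le\tfrac{13}{12}V(r'')\le\tfrac{13}{12}(1+\mu)^{-k}V(r).$$
Here $\log(1+\mu)\ge0.97\mu$ and $\log\frac{13}{12}\le0.17k\mu$, so the claim holds again.

Multiplying over the cycles and using (3.1), we get $\|r_j\|^2\le\frac{13}{12}e^{-0.8m_j\mu}\|r_0\|^2$. ∎

EXAMPLE 3.3. Let $A=\begin{pmatrix}t&1\\-1&t\end{pmatrix}$ with $t>0$. Then $\psi=t$ and $\nu=t/(1+t^2)$. Every step of GMRES(1) multiplies $\|r\|^2$ by exactly $1-\nu\psi$. Letting $t\to0$, we see that the exponent $m_j\nu\psi$ has the right order.

We next compare restarted GMRES with the iteration that it is meant to accelerate. Let $B$ be a preconditioner and $P=I-AB^{-1}$. The stationary iteration $x\leftarrow x+B^{-1}(b-Ax)$ multiplies the residual by $P$. Right preconditioned GMRES is Algorithm 1 applied to the matrix $AB^{-1}=I-P$. Here $A$ itself may be indefinite.

THEOREM 3.4. *Let the system and $B$ be real. Suppose that $\|P\|\le1$ and $\|P^q\|\le1/2$. Then, for every choice of restart lengths, right preconditioned GMRES satisfies*
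$$\|r_j\|\le1.05\,\exp\bigl(-m_j/(212q)\bigr)\,\|r_0\|.$$

*Proof.* For $|\zeta|\ge1$, we have $\|(\zeta I-P)^{-1}\|\le\sum_{i\ge0}\|P^i\|\le2q$. Hence $I-P$ is nonsingular, and its value of $\psi$ is at least $1/(2q)$. The inequality $\|Px\|\le\|x\|$ is equivalent to
$$\|(I-P)x\|^2\le2\bigl((I-P)x,x\bigr).$$
Thus $I-P$ is positive definite, and its value of $\nu$ is at least $1/2$. Theorem 3.2 applies. ∎

Yun [19, Theorem 2.9] excluded breakdown of the preconditioned GCR under the condition $\|I-BA^{-1}\|\le1/2$. That condition implies $\|P\|\le1$, but it also forces $AB^{-1}$ to have condition number at most 3. Theorem 3.4 allows arbitrarily ill-conditioned systems. The following example shows that its bound on $\|P\|$ cannot be relaxed; compare [8].

EXAMPLE 3.5. Let $\beta>1$, and let $P$ be $\beta$ times the shift matrix of order $n$. Then $\|P\|=\beta$ and $P^n=0$. For large $n$, the partial sum
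$$1+2\sum_{l=1}^{n-1}\beta^{-l}\cos l\theta$$
of the Poisson kernel is positive. By the Fejér–Riesz theorem, it is the squared modulus of a real polynomial in $e^{i\theta}$ of degree $n-1$. The coefficient vector $r$ of this polynomial satisfies $(P^lr,r)=1$ for $0\le l<n$. Hence $((I-P)^lr,r)=0$ for $1\le l<n$. Started from $r$, GMRES($k$) never moves if $k<n$.

THEOREM 3.6. *Let the system be real. Suppose that $A$ is nonsingular, that its off-diagonal entries are nonpositive, and that its row and column sums are nonnegative. Let $\alpha$ be its largest diagonal entry. Then $A$ is positive definite, $\nu\ge1/(2\alpha)$, and $\psi=1/\|A^{-1}\|$. For every choice of restart lengths,*
$$\|r_j\|\le1.05\,\exp\bigl(-m_j/(106\kappa)\bigr)\,\|r_0\|.$$

*Proof.* The matrix $P=I-A/\alpha$ is nonnegative, with row and column sums at most 1. Hence $\|P\|\le1$. As in the proof of Theorem 3.4, $A$ is positive definite and $\nu\ge1/(2\alpha)\ge1/(2\|A\|)$.

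Since 1 is not an eigenvalue of $P$, the Perron–Frobenius theorem shows that the spectral radius of $P$ is less than 1. For $|\zeta|\ge1$, the Neumann series then shows that the entries of $(\zeta I-P)^{-1}$ are bounded in modulus by those of $(I-P)^{-1}$. Hence $\psi=1/\|A^{-1}\|$, and Theorem 3.2 applies. ∎

## 4. Restarted GMRES applied to complex positive definite linear systems

For complex systems, the time step $a$ is complex. Its imaginary part leaves a term of first order in $\|d\|$ in the proof of Theorem 3.1, and this term cannot be absorbed. We will show instead that the sum of the imaginary parts stays bounded while progress is slow, and then treat many cycles together.

In this section $O(\cdot)$ involves only absolute constants. Let $H=(2M)^{1/2}$. For a residual $r\ne0$ with error $e=A^{-1}r$, put
$$g(r)=\frac{\operatorname{Im}(e,r)}{\|r\|^2},\qquad Q(r)=\|e\|^2-\tfrac12g(r)^2\|r\|^2.$$
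Then $|g(r)|\le\|e\|/\|r\|$ and $\frac12\|e\|^2\le Q(r)\le\|e\|^2$. For a cycle with $r'\ne0$, put
$$e'=A^{-1}r',\qquad h=\operatorname{Re}a,\qquad\eta=\|d\|^2/\|r'\|^2.$$

LEMMA 4.1. *There is an absolute constant $c_1\ge1$ such that $Q(r')\le(1+c_1\eta)Q(r)$. If $\eta\le1$, then moreover*

$$Q(r')+\tfrac12h\|He'\|^2\le(1+c_1\eta)Q(r),\tag{4.1}$$

$$|g(r)-g(r')-2\operatorname{Im}a|\le\frac{\sqrt{2h\eta}\,\|He'\|+c_1\eta\|e\|}{\|r'\|}.\tag{4.2}$$

*Proof.* We may assume that $\|r'\|=1$. Put $s=\|e\|$ and
$$x=e-e'=A^{-1}d=ar'+Gd.$$
By (2.b), (2.c) and (2.d),
$$\|Hx\|^2\le2h\eta,\qquad\|x\|\le3s\sqrt\eta,\qquad\|Gd\|\le9s\eta.$$
If $\eta>1$, then $Q(r')\le16\eta s^2\le32\eta Q(r)$.

Now let $\eta\le1$, so that $\|e'\|\le4s$. Write $g=g(r)$ and $g'=g(r')$. Since $(e',r')=\frac12\|He'\|^2+ig'$,

$$\|e\|^2-\|e'\|^2=2\operatorname{Re}(x,e')+\|x\|^2=h\|He'\|^2+2g'\operatorname{Im}a+O(\eta s^2).\tag{4.3}$$

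Next,
$$(e,r)-(e',r')=(x,r')+(e',d)+(x,d)=O(s\sqrt\eta).$$
Here $(x,r')=a$ and $(x,d)=O(\eta s)$, while
$$(e',d)=(A^*e',x)=(He',Hx)-\bar a.$$
Also $g=\operatorname{Im}(e,r)+O(\eta s)$, because $\|r\|^2=1+\eta$. It follows that $g-g'=O(s\sqrt\eta)$ and
$$g-g'=2\operatorname{Im}a+\xi,\qquad|\xi|\le\sqrt{2h\eta}\,\|He'\|+O(\eta s).$$
This proves (4.2). It also gives
$$\tfrac12g^2\|r\|^2-\tfrac12g'^2=g'(2\operatorname{Im}a+\xi)+O(\eta s^2).$$
When this is subtracted from (4.3), the terms containing $\operatorname{Im}a$ cancel. Since $|g'|\le4s$, we obtain
$$Q(r)-Q(r')=h\|He'\|^2-g'\xi+O(\eta s^2)\ge\tfrac12h\|He'\|^2-O(\eta s^2).$$
Since $s^2\le2Q(r)$, (4.1) follows. ∎

Define $\Phi(r)=Q(r)\|r\|^{2c_1+2}$ and $\Phi(0)=0$. We have $\|r\|^2=(1+\eta)\|r'\|^2$ and $1+c_1\eta\le(1+\eta)^{c_1}$. Hence Lemma 4.1 gives

$$\frac{\Phi(r)}{\Phi(r')}\ge1+\eta,\qquad\text{and}\qquad\frac{\Phi(r)}{\Phi(r')}\ge1+\frac{h\|He'\|^2}{2Q(r')}\quad\text{if }\eta\le1.\tag{4.4}$$

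For a vector-valued function $F$, put
$$\|F\|_*^2=\frac1{2\pi}\int_{-8}^8\|F(i\omega)\|^2\,d\omega.$$

LEMMA 4.2. *Let $t_0<t_1<\cdots<t_J$. Let $f_j$ be vector-valued analytic functions on $|z|\le16$ with $\|f_j(z)\|\le\alpha_j$. Then*
$$\Bigl\|\sum_jf_j(z)\int_{t_{j-1}}^{t_j}e^{tz}\,dt\Bigr\|_*\le2\Bigl(\sum_j(t_j-t_{j-1})\alpha_j^2\Bigr)^{1/2}.$$

*Proof.* Write $f_j(z)=\sum_lf_{jl}z^l$, where $\|f_{jl}\|\le16^{-l}\alpha_j$. For fixed $l$, the sum over $j$ is $z^l$ times the Fourier transform of the step function with value $f_{jl}$ on $(t_{j-1},t_j)$. By Plancherel's theorem, its norm is at most $2^{-l}\bigl(\sum_j(t_j-t_{j-1})\alpha_j^2\bigr)^{1/2}$. Now sum over $l$. ∎

We attach the index $j$ to the quantities of the $j$-th cycle, and put $e_j=A^{-1}r_j$, $t_0=0$ and $t_j=h_1+\cdots+h_j$.

LEMMA 4.3. *There are absolute constants $\theta\in(0,1)$ and $c_2\ge4$ with the following property. If $r_J\ne0$ and $\Phi(r_0)\le(1+\theta)\Phi(r_J)$, then $t_J\le c_2\|X\|$.*

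*Proof.* Multiplying $A$ by a positive number leaves the residuals unchanged and scales $t_J$ and $X$ equally. We may therefore assume that $\|r_0\|=\|e_0\|=1$. Then $\|X\|\ge1/2$ by Lemma 2.3. The constants in $O(\cdot)$ below do not depend on $\theta$.

First we collect bounds for the individual cycles. Put $\beta_j=He_j$. By (4.4), $\prod_j(1+\eta_j)\le1+\theta$. Hence $\frac12\le\|r_j\|^2\le1$ and $Q(r_j)\le2^{c_1}$. It follows that $\|e_j\|=O(1)$ and $\|\beta_j\|^2=2\operatorname{Re}(e_j,r_j)=O(1)$. Using both parts of (4.4), we get

$$\sum_j\eta_j\le\theta,\qquad\sum_jh_j\|\beta_j\|^2=O(\theta).\tag{4.5}$$

By (2.c) and (2.d), $|a_j|$ and $\|G_j\|_F$ are $O(\sqrt{\eta_j})$. Summing (4.2), and using (4.5) and the Cauchy–Schwarz inequality, we obtain
$$\operatorname{Im}(a_1+\cdots+a_j)=O(1)\qquad(j\le J).$$

Take $\theta$ so small that $\|G_j\|\le1/32$ and $h_j\le1/32$. The squared moduli of the eigenvalues of $G_j$ sum to at most $\|G_j\|_F^2$. Thus $p_j(z)=\exp(-a_jz+O(\eta_j))$ for $|z|\le16$. Consequently the functions
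$$E_j(z)=\frac{e^{-t_jz}}{p_1(z)\cdots p_j(z)},\qquad E_0=1,$$
are analytic and $O(1)$ on $|z|\le16$, and $E_j(0)=1$.

Next we pass to Fourier transforms. For a vector $x$ and $z=i\omega$, let
$$\hat x(z)=H(A-zI)^{-1}x=\int_0^\infty e^{tz}He^{-tA}x\,dt.$$
We have $\|He^{-tA}x\|^2=-\frac d{dt}\|e^{-tA}x\|^2$. Plancherel's theorem and integration by parts give

$$\frac1{2\pi}\int_{\mathbb R}\|\hat x\|^2d\omega=\|x\|^2,\qquad\frac1{2\pi}\int_{\mathbb R}\Bigl\|\frac{d\hat x}{dz}\Bigr\|^2d\omega=2\int_0^\infty(Xe^{-tA}x,e^{-tA}x)\,dt\le2\|X\|^2\|x\|^2.\tag{4.6}$$

Notice that $\hat r_j=\beta_j+z\hat e_j$. By (2.e), for $|\omega|\le8$,
$$\hat r_{j-1}-\hat r_j/p_j=y_j,\qquad\text{where }y_j(z)=HA^{-1}(I-zG_j)^{-1}d_j.$$
The function $y_j$ is analytic on $|z|\le16$, where it is $O(\sqrt{h_j\eta_j})$ by (2.b). Also $y_j(0)=\beta_{j-1}-\beta_j$. Define
$$F_j=\frac{E_j\hat r_j-\beta_j}z=E_j\hat e_j+\frac{E_j-1}z\,\beta_j.$$
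Then $F_0=\hat e_0$, and the preceding identity gives
$$z\bigl(e^{t_{j-1}z}F_{j-1}-e^{t_jz}F_j\bigr)=e^{t_{j-1}z}\bigl(E_{j-1}y_j-y_j(0)\bigr)+\bigl(e^{t_jz}-e^{t_{j-1}z}\bigr)\beta_j.$$
In other words,
$$e^{t_{j-1}z}F_{j-1}-e^{t_jz}F_j=f_j(z)\int_{t_{j-1}}^{t_j}e^{tz}\,dt,\qquad f_j=\beta_j+\frac{E_{j-1}y_j-y_j(0)}{e^{h_jz}-1}.$$
The only singularity of $f_j$ in $|z|\le16$ is a removable one at $0$. On $|z|=16$ we have $|e^{h_jz}-1|\ge8h_j$. By the maximum principle, $\|f_j\|\le\|\beta_j\|+O(\sqrt{\eta_j/h_j})$. Lemma 4.2 and (4.5) now give

$$\|\hat e_0-e^{t_Jz}F_J\|_*=O(\sqrt\theta).\tag{4.7}$$

Finally we show that (4.7) is impossible for large $t_J$. We have $\hat e_0=(\hat r_0-\beta_0)/z$ and $\|\beta_0\|^2\le2$, so
$$\frac1{2\pi}\int_{|\omega|>4}\|\hat e_0\|^2d\omega\le\Bigl(\frac14+\frac1{\sqrt{2\pi}}\Bigr)^2<\frac12.$$
Let $\varphi(\omega)$ equal 1 for $|\omega|\le4$, vanish for $|\omega|\ge8$, and be linear in between. Put
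$$\mathcal I=\frac1{2\pi}\int_{-8}^8e^{it_J\omega}\varphi(\omega)\bigl(F_J(i\omega),\hat e_0(i\omega)\bigr)\,d\omega.$$
By (4.6) and (4.7), $|\mathcal I|\ge\frac12-O(\sqrt\theta)\ge\frac14$ if $\theta$ is small enough.

On the other hand, Cauchy's estimates show that $E_J$, $(E_J-1)/z$ and their derivatives are $O(1)$ on $|z|\le8$. By (4.6), $F_J$ and $\hat e_0$ are $O(1)$ in the norm $\|\cdot\|_*$, and their derivatives are $O(\|X\|)$ in this norm. One integration by parts gives $|\mathcal I|=O(\|X\|/t_J)$. Hence $t_J=O(\|X\|)$. ∎

THEOREM 4.4. *There is an absolute constant $c>0$ such that, for every complex system with $A$ positive definite and every choice of restart lengths,*
$$\|r_j\|\le2\kappa\,\exp(-c\,m_j\nu\psi)\,\|r_0\|.$$

*Proof.* We may assume that $r_j\ne0$. Let $m_*$ be the least integer greater than $c_2\|X\|/\nu$. By Lemma 2.3, $m_*=O(1/(\nu\psi))$. By (2.b) and Lemma 4.3, any succession of cycles with at least $m_*$ steps divides $\Phi$ by at least $1+\theta$.

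A single cycle of length $m_*$ at least halves the residual. Indeed, if $r'\ne0$, then
$$4\|X\|\le m_*\nu\le\|d\|\|v\|\le2\|X\|\|r\|/\|r'\|.$$
By the minimality property and (4.4), a cycle of length $k$ therefore divides $\Phi$ by at least $4^{\lfloor k/m_*\rfloor}$.

Group the cycles in order, closing a group as soon as it contains at least $m_*$ steps. The last cycle of a group with $l$ steps has length greater than $l-m_*$. Hence the group divides $\Phi$ by at least
$$(1+\theta)^{\max(1,\lfloor l/m_*\rfloor-1)}\ge(1+\theta)^{l/(3m_*)}.$$
Fewer than $m_*$ steps are left over, and they do not increase $\Phi$. Thus
$$\Phi(r_j)\le2(1+\theta)^{-m_j/(3m_*)}\Phi(r_0).$$
The theorem now follows from
$$\frac{\|r\|^{2c_1+4}}{2\|A\|^2}\le\Phi(r)\le\|A^{-1}\|^2\|r\|^{2c_1+4}.\qquad∎$$

## 5. Choice of the restart length

Theorem 3.2 gives the same rate for every restart length. If $A$ is nearly symmetric, longer cycles give a better rate. In this section the system is real, $A=M+S$ is positive definite, and

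$$\|M\|\le1,\qquad\|Sx\|^2\le\rho^2(Mx,x)\ \text{ for all }x,\qquad0\le\rho\le1.\tag{5.1}$$

For convection–diffusion problems, $\rho$ is the cell Péclet number. Every eigenvalue $\lambda$ of $A$ satisfies $\psi\le\operatorname{Re}\lambda\le1$. Put $L=1+\log(1/\psi)$, so that $L\ge1$ and $\log(1+1/\psi)\le L$.

We use the theorem of Crouzeix and Palencia [2]. It states that, for every polynomial $f$, the norm $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the field of values of $A$.

LEMMA 5.1. *Assume (5.1), and let $s>0$ satisfy $\rho\le s\le1$. Every cycle of length $k$ with $r'\ne0$ satisfies*
$$\frac{ks}3\le(2s^2+4\rho^2L)\,a+2L+\log\frac{5\|r\|}{\|r'\|}.$$

*Proof.* Put $t=s^2$ and $f(z)=T_k(1-z/2)/T_k(1+t/2)$, where $T_k$ is the Chebyshev polynomial. Then $f(-t)=1$.

A point $z$ of the field of values satisfies $0<\operatorname{Re}z\le1$ and $|\operatorname{Im}z|\le\rho\sqrt{\operatorname{Re}z}$. Its principal square root $w$ therefore satisfies $|\operatorname{Im}w|\le\rho/2$ and $|w|^2\le\sqrt2$. We have $1-z/2=\cos\phi$ with $\phi=2\arcsin(w/2)$, and $|d\phi/dw|\le5/4$ on the disk $|w|^2\le\sqrt2$. Hence $|\operatorname{Im}\phi|\le5s/8$ and $|T_k(1-z/2)|\le e^{5ks/8}$. Also
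$$T_k(1+t/2)=\cosh\bigl(2k\operatorname{arsinh}(s/2)\bigr)\ge\tfrac12e^{0.96ks}.$$
It follows that $\|f(A)\|\le5e^{-ks/3}$.

Define a linear functional on $K_{k+1}(A,r)$ by $\ell(q(A)r)=q(-t)$ for polynomials $q$ of degree at most $k$. It vanishes on $(A+tI)K_k(A,r)$. By (2.b), $\|(I+tG)^{-1}\|\le1$. Applying $\ell$ to (2.e) with $z=-t$, we obtain
$$\ell(r')=p(-t),\qquad|\ell(u)|\le t\,|p(-t)|\,\|v\|\|u\|\quad(u\in U).$$
By (2.a), the norm of $\ell$ is at most $|p(-t)|(1+1/\psi)/\|r'\|$. Since $\ell(f(A)r)=1$,

$$\frac{ks}3\le\log|p(-t)|+L+\log\frac{5\|r\|}{\|r'\|}.\tag{5.2}$$

It remains to estimate $p(-t)=\det(I+tG)$. Take a singular value decomposition
$$Gu_i=\sigma_ix_i\qquad(1\le i\le k-1)$$
of the restriction of $G$ to the orthogonal complement of $v$ in $U$. Here $0<\sigma_i\le1/\psi$. Put $\alpha_i=(Gu_i,u_i)$ and $\alpha_i'=(Gx_i,x_i)$. These numbers are positive, and $\sum\alpha_i\le a$ and $\sum\alpha_i'\le a$.

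By (2.1), $\sigma_ix_i=A^{-1}u_i$. Let $y_i=A^{-1}x_i$. Then (2.b) gives $(Mx_i,x_i)=\alpha_i/\sigma_i^2$ and $(My_i,y_i)=\alpha_i'$. Therefore
$$1=(My_i,x_i)+(Sy_i,x_i)\le\frac{\sqrt{\alpha_i\alpha_i'}}{\sigma_i}+\rho\sqrt{\alpha_i'}.$$
So either $\sigma_i\le\alpha_i+\alpha_i'$ or $4\rho^2\alpha_i'\ge1$. In both cases,
$$\log(1+t\sigma_i)\le t(\alpha_i+\alpha_i')+4\rho^2L\alpha_i'.$$
Hadamard's inequality in the basis $u_1,\ldots,u_{k-1},v/\|v\|$ now gives
$$\log|p(-t)|\le(2t+4\rho^2L)a+L.$$
Together with (5.2), this proves the lemma. ∎

THEOREM 5.2. *Let the system be real, and let $A$ be positive definite and satisfy (5.1). Put*
$$\tau_k=\frac{\rho\sqrt L}\psi+\frac L{k\psi}+\sqrt{\frac L\psi}.$$
*There is an absolute constant $c>0$ such that GMRES($k$) satisfies*
$$\|r_j\|\le1.05\,\exp(-c\,jk/\tau_k)\,\|r_0\|.$$

*Proof.* Put $s=30\psi\tau_k$. By (5.1), $\|Ax\|^2\le4(Mx,x)$, so $\nu\ge1/4$. If $s>1$, the result follows from Theorem 3.2. Assume that $s\le1$.

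Consider any cycle whose length $l$ satisfies $l\ge30L/s$ and $\xi:=l\psi/(378s)\le2$. We claim that

$$V(r')\le V(r)/(1+\xi).\tag{5.3}$$

If $\|r'\|<\|r\|/2$, this follows from (3.1). Otherwise we apply Lemma 5.1. Since $4\rho^2L\le s^2$ and $2L+\log10\le5L\le ls/6$, it gives $a\ge l/(18s)$. Then (5.3) follows from (3.2).

Notice that $k\ge30L/s$. If $k\psi/(378s)\le2$, then (5.3) with $l=k$ gives $V(r')\le e^{-\xi/2}V(r)$.

Otherwise let $l=\lceil378s/\psi\rceil$. Since $s^2\ge900L\psi$, we have $30L/s\le l\le k$ and $1\le\xi\le2$. Each cycle of length $l$ thus halves $V$. Put $q=\lfloor k/l\rfloor$, so that $q\ge1$ and $q\ge k\psi/(1512s)$. By the minimality property and (3.1), a cycle of length $k$ satisfies
$$V(r')\le\tfrac{13}{12}\,2^{-q}V(r)\le e^{-q/2}V(r).$$

In both cases $V(r')\le\exp(-k\psi/(3024s))V(r)$. Since $\psi/s=1/(30\tau_k)$, the theorem follows from (3.1). ∎

## 6. Results for the convection–diffusion problem

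The test matrix of [19] has order $N^2$ and can be written as
$$A=I\otimes D_\delta+D_\gamma\otimes I,\qquad D_\delta=\operatorname{tridiag}(-1-\delta,\ 2,\ -1+\delta),$$
where $D_\delta$ has order $N\ge2$. Assume that $\rho=\max(|\delta|,|\gamma|)\le1$, as in all the experiments of [19]. Put
$$\tau=\min(N^2,\ N/\rho),$$
with $\tau=N^2$ if $\rho=0$.

THEOREM 6.1. *For this matrix and real data, the following hold.*

(a) *For every choice of restart lengths,*
$$\|r_j\|\le1.05\,\exp\bigl(-m_j/(212\tau)\bigr)\,\|r_0\|.$$

(b) *With an absolute constant $c>0$, GMRES($k$) satisfies*
$$\|r_j\|\le1.05\,\exp\Bigl(-\frac{c\,m_j}{N\sqrt{\log N}+(\tau/k)\log N}\Bigr)\|r_0\|.$$

(c) *There is an $r_0\ne0$ such that $\|b-Ax\|\ge\|r_0\|/3$ for all $x\in x_0+K_m(A,r_0)$ with $m\le N/3$.*

*Proof.* The symmetric part $M$ is the five point Laplacian. Hence $\|M\|\le8$ and
$$\psi\ge\nu(A)=8\sin^2\frac\pi{2(N+1)}\ge\frac2{N^2}.$$
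Theorem 3.6 gives $\nu\ge1/8$ and $\psi=1/\|A^{-1}\|$, and its proof shows that $A^{-1}$ has nonnegative entries.

Suppose that $\rho=\delta>0$. Let $w$ be the grid function equal to the index on which $D_\delta$ acts. Every entry of $Aw$ is at least $2\delta$, so $\|A^{-1}\|_\infty\le N/(2\rho)$. Reversing or interchanging the grid directions covers the other cases with $\rho>0$, and also $A^T$. Thus
$$\|A^{-1}\|\le\bigl(\|A^{-1}\|_1\|A^{-1}\|_\infty\bigr)^{1/2}\le N/(2\rho).$$
Hence $\psi\ge2/\tau$, and (a) follows from Theorem 3.2.

A centered difference is the sum of two one-sided differences. Therefore
$$\|Sx\|\le2|\delta|\bigl((I\otimes D_0)x,x\bigr)^{1/2}+2|\gamma|\bigl((D_0\otimes I)x,x\bigr)^{1/2}\le\sqrt8\,\rho\,(Mx,x)^{1/2}.$$
Thus $A/8$ satisfies (5.1). For this matrix $1/\psi\le4\tau$ and $L=O(\log N)$. Since $\rho\tau\le N$ and $\sqrt\tau\le N$, (b) follows from Theorem 5.2.

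For (c), let $q=\lfloor N/3\rfloor$. Let $r_0$ be the indicator of the central square of side $l=N-2q\ge N/3$. If $m\le q$, the vectors in $K_m(A,r_0)$ vanish on the outermost layer of grid points. All columns of $A$ outside this layer sum to zero. Hence the entries of $b-Ax$ sum to $l^2$, and
$$\|b-Ax\|\ge l^2/N\ge\|r_0\|/3.\qquad∎$$

The next example shows that (a) cannot be obtained from the worst-case reduction of $\|r\|$ in one cycle.

EXAMPLE 6.2. Fix $k$, $\delta$ and $\gamma$, and let $N\to\infty$. Let $y$ be the unit vector obtained by sampling a fixed nonzero smooth function with compact support in $(0,\frac12)^2$ at the points $(i/N,l/N)$. Let $w$ be the coordinate vector of a grid point nearest to $(\frac34,\frac34)$. Put $r=y+w/N$.

The norms $\|Ay\|$ and $\|A^Ty\|$ are $O(1/N)$, and $(Ay,y)=O(N^{-2})$. For large $N$ and $i,l\le k$, the vectors $A^iy$ and $A^lw$ have disjoint supports. Hence $(A^ir,r)=O(N^{-2})$ for $1\le i\le k$.

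For large $N$, the Gram matrix of $Aw,\ldots,A^kw$ does not depend on $N$. It is nonsingular, since each of these vectors is nonzero at a point where the earlier ones vanish. Thus $u=\sum_{i=1}^k\xi_iA^ir$ satisfies $\|\xi\|=O(N\|u\|)$, and so $|(u,r)|=O(\|u\|/N)$. It follows that $\|d\|=O(1/N)$, that is,
$$\|r'\|=\bigl(1-O(N^{-2})\bigr)\|r\|.$$

Table 1 summarizes the comparison.

Table 1. Order of the number of steps for fixed $k$, fixed $\delta,\gamma$ with $0<\rho\le1$, and a fixed tolerance below $1/3$

| Estimate | Steps |
|---|---|
| Bound of [4] | $N^4$ |
| Bound (1.1) | $N^2$ |
| Any product of worst-case factors of single cycles | at least $N^2$ |
| Theorem 6.1(a) | $N$ |
| Worst case for unrestarted GMRES | $N$ |

For a fixed cell Péclet number in $(0,1]$ and a fixed tolerance, restarting thus changes the worst-case number of steps by a factor bounded independently of $N$ and $k$. If $\rho$ is small, Theorem 6.1(b) shows that any restart length
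$$k\ge\min(N,1/\rho)\sqrt{\log N}$$
is within a factor $O(\sqrt{\log N})$ of the unrestarted worst case, uniformly in $\rho$.

These are statements about orders of growth. The constants are too large to predict the counts in [19], and the results do not explain why $k=10$ needed fewer steps than $k=20$ there. We also do not know whether the prefactor $\kappa$ in Theorem 4.4 or the logarithms in Theorem 5.2 can be removed.
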